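# Squared Path-Length Regret Bounds for Bandit Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit combinatorial optimization, a player repeatedly selects a feasible set of $k$ out of $d$ arms and sees only its total loss. Ito et al. [1] showed that the minimax regret is $\tilde\Theta(\sqrt{dk^3T})$ for correlated arms and, at long horizons, $\tilde\Theta(\sqrt{dk^2T})$ for independent stationary arms. We show that both rates are values of one formula. Let $Q_T$ be the sum over rounds of the largest mean *squared* change in the loss of an action. Against oblivious environments, we achieve regret $\tilde O(\sqrt{dkQ_T}+dk^2)$ on every action set, without knowing $Q_T$. This is optimal up to logarithms for the multitask, ranking and multiple-play problems when $d\ge 2k$, $T\ge dk^{3/2}$ and $Q_T\ge dk^3$.

The same algorithm has regret $O(d\sqrt{Q_T\log T}+d^2\log^3T)$ for oblivious linear bandits with losses in $[0,1]$ on any compact set. To our knowledge, earlier path-length bounds for general action sets either use unsquared changes or need two observations per round.

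We also prove that obliviousness cannot be dropped. On every combinatorial set with at least two actions, an adaptive environment with constant expected squared path length forces regret $\Omega(T^{1/8})$. On the convex hull of the same set, regret logarithmic in $T$ is attainable under that constraint.

## 1 Introduction

An instance of *bandit combinatorial optimization* consists of an action set $\mathcal A\subseteq\{a\in\{0,1\}^d:\|a\|_1=k\}$ and a horizon $T$. In round $t$, the player picks $a_t\in\mathcal A$, the environment picks $\ell_t\in[0,1]^d$, and only the number $\ell_t^\top a_t$ is revealed. The regret is

$$R_T=\max_{a\in\mathcal A}\mathbf E\Big[\sum_{t=1}^T\ell_t^\top(a_t-a)\Big].$$

We call the environment *oblivious* if it fixes a distribution for each round in advance and draws the $\ell_t$ independently. Point masses are allowed, so this includes every fixed sequence. An *adaptive* environment may react to earlier actions.

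Ito et al. [1] set out to identify what makes this problem hard. Sharpening a result of Cohen et al. [2], they proved a lower bound of $\Omega(\sqrt{dk^3T})$ using noise shared by all arms. They also achieved $\tilde O(\sqrt{dk^2T})$ for i.i.d. loss vectors with independent entries and $T=\Omega(d^3)$. They concluded that correlation causes the extra factor $\sqrt k$.

Their hard instance has a second feature: the shared noise is redrawn in every round. The loss of an action therefore jumps by about $k$ between rounds, against about $\sqrt k$ for independent arms. This is measured by the *squared path length*

$$Q_T=\sum_{t=1}^{T-1}\max_{a\in\mathcal A}\mathbf E\big[(a^\top(\ell_{t+1}-\ell_t))^2\big].$$

The two settings of [1] have $Q_T\approx k^2T$ and $Q_T\approx kT$, and in both the regret is about $\sqrt{dkQ_T}$. This suggests three questions.

**Q. 1** Is $\sqrt{dkQ_T}$ the right rate for adversarial sequences too? In particular, is correlation harmless when losses move slowly?

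**Q. 2** Can one algorithm attain this rate without knowing the correlation or the speed?

**Q. 3** Does the answer change if the environment reacts to the player?

## 2 Main Results

Our main theorem holds for linear bandits on any compact set $\mathcal A\subset\mathbb R^d$ with $|\mathcal A|\ge2$. Define

$$h=\min\{d,\ \log|\mathcal A|\cdot\log^2(2d)\},$$

with $h=d$ for infinite sets. We assume $T\ge3$. The notation $O$ and $\Omega$ hides universal constants, and a tilde also hides powers of $\log(dT)$.

**Theorem 1.** *Suppose that the environment is oblivious and that all values $\ell_t^\top a$, $a\in\mathcal A$, lie in an interval of length $B$. Given only $\mathcal A$, $B$ and $T$, Algorithm 1 achieves*

$$R_T=O\big(\sqrt{d\,h\,Q_T\log T}+B\,d\,h\log^3T\big).$$

*For bandit combinatorial optimization, this gives $R_T=\tilde O(\sqrt{dkQ_T}+dk^2)$.*

The last statement uses $B=k$ and $\log|\mathcal A|\le k\log(ed/k)$.

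The bound is nearly tight on the three examples of [1]. These are the *multitask* problem (one arm from each of $k$ equal groups), the *ranking* problem (maximum matchings of $K_{k,d/k}$, where $k\le d/k$) and the *multiple-play* problem (all $k$-subsets).

**Theorem 2.** *Consider any of these three problems with $d\ge2k$ and $T\ge dk^{3/2}$. For $0<Q\le k^2T$, the minimax regret over fixed sequences with $Q_T\le Q$ is $\Omega(\sqrt{dkQ})$. If also $Q\ge dk^3$, it is $\tilde\Theta(\sqrt{dkQ})$.*

Theorems 1 and 2 answer **Q. 1** and **Q. 2**. The role of correlation can be read off as follows.

**Corollary 1.** *Consider bandit combinatorial optimization with an oblivious environment. Suppose that any two arms have correlation at most $\rho\in[0,1]$ in each round, and that each arm's mean changes by at most $\delta$ per round. Without knowing $\rho$ or $\delta$, Algorithm 1 achieves*

$$R_T=\tilde O\Big(\sqrt{dk^2T\,(1+k\rho+k\delta^2)}+dk^2\Big).$$

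*Proof.* We have $\mathrm{Var}(a^\top\ell_t)\le(k+\rho k^2)/4$, so $Q_T\le T(k/2+\rho k^2/2+k^2\delta^2)$. ∎

Up to logarithms, the rate that [1] obtained for independent stationary arms thus holds once $T\ge dk^2$. It persists under correlations of $1/k$ and adversarial drift of $1/\sqrt k$ in every round.

Theorem 1 also improves the known bounds for slowly changing losses. For general action sets these depend on the unsquared path length $P_T=\sum_t\max_a|a^\top(\ell_{t+1}-\ell_t)|$, and the best we know is $\tilde O(d\sqrt{BP_T})$ [9]. Every fixed sequence has $Q_T\le BP_T$, and the difference can be large. For $B=1$ and steps of size $T^{-1/2}$, the dependence on $T$ falls from $T^{1/4}$ to $\log^3T$.

For adaptive environments, put $\bar Q_T=\mathbf E\sum_{t<T}\max_a(a^\top(\ell_{t+1}-\ell_t))^2$. The answer to **Q. 3** depends on whether fractional actions are allowed.

**Theorem 3.** *For every combinatorial action set with $|\mathcal A|\ge2$, every $T\ge2^{17}$ and every algorithm, some adaptive environment has $\bar Q_T\le2$ and $R_T=\Omega(T^{1/8})$.*

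**Theorem 4.** *Let $\mathcal A\subset\mathbb R^d$ be compact and convex, with all losses in an interval of length $B$. There is an algorithm that, given $B$, $T$ and $Q$, achieves*

$$R_T=O\big(d^{3/2}\sqrt{Q\log T}+Bd^3\log T\big)$$

*against every adaptive environment with $\bar Q_T\le Q$.*

Table 1: Leading terms of the bounds, under the conditions of the theorems.

| Environment | Action set | Upper bound | Lower bound |
|---|---|---|---|
| Oblivious | Combinatorial | $\tilde O(d\sqrt{kP_T})$ [9]; $\tilde O(\sqrt{dkQ_T})$ (**Theorem 1**) | $\Omega(\sqrt{dkQ_T})$ on three examples (**Theorem 2**) |
| Oblivious | Compact | $\tilde O(d\sqrt{BP_T})$ [9]; $O(d\sqrt{Q_T\log T})$ (**Theorem 1**) | $\Omega(d\sqrt{Q_T})$ on some sets (**Theorem 2**, $d=2k$) |
| Adaptive, $\bar Q_T\le2$ | Combinatorial | | $\Omega(T^{1/8})$ (**Theorem 3**) |
| Adaptive, $\bar Q_T\le2$ | Its convex hull | $O(kd^3\log T)$ (**Theorem 4**) | |

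## 3 Related Work

The worst-case upper bound $\tilde O(\sqrt{dk^3T})$ follows from Bubeck et al. [3]. Audibert et al. [4] proved $\Omega(\sqrt{dk^2T})$ with independent arms, and correlated constructions [1, 2] closed the polynomial gap.

Squared path-length bounds were obtained by Chiang et al. with full information [5], and later with two observations per round [6]. With one observation, Wei and Luo [7] obtained unsquared bounds for multi-armed bandits and raised the question of squared ones. Bubeck et al. [8] improved their bounds and gave the first unsquared bound for linear bandits, which Ito [9] sharpened. Yu et al. [10] obtained a squared bound with one observation on hyper-rectangles. Our subject is general action sets, and we claim no priority for the case $k=1$ of Theorem 1.

A different line of work bounds the regret by the total squared deviation of the losses from a fixed vector [11, 12]. When both are measured on the actions, $Q_T$ is at most four times that quantity. Shamir [13] observed that passing to the convex hull can help when losses take finitely many values. Theorems 3 and 4 give such a separation without that restriction.

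Several of our ingredients are borrowed. Following the regularized leader with a self-concordant barrier is due to Abernethy et al. [14]. Gaining a negative regret term by favoring a recently played arm is an idea of [8], where it is used for multi-armed bandits. Our action distribution is a moment measure in the sense of [15], and it resembles perturbed-leader methods such as [16]. The variance bound rests on theorems of Eldan and Lehec [17] and Klartag [18].

## 4 Upper Bounds

This section proves Theorem 1. Theorem 4 is proved in Appendix B.

Rescale so that $B=1$. Identify the affine hull of $\mathcal A$ with $\mathbb R^n$, where $1\le n\le d$, and let $K=\mathrm{conv}(\mathcal A)$. The loss in round $t$ is then an affine function $f_t$ on $K$. We keep its constant term, since this is where the shared noise of [1, 2] appears.

### 4.1 Proof idea

Earlier algorithms for linear bandits [8, 9] predict the whole loss vector and pay for the prediction error. Each round reveals only one direction, so predictions become stale, and the analyses give $P_T$.

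We make no prediction. We play two independent actions, observe the difference $Z$ of their losses, and then replay one of the two, slightly favoring the better. If the losses have hardly moved, this gains an amount proportional to $Z^2$, which pays for the variance of the loss estimator. What remains is the squared change in the loss of the replayed action. The player observes that change and can use it to tune the learning rate.

The replay probability must stay in $[0,1]$, so the estimator must be small with high probability. Forced exploration at a fixed rate would ensure this, but its cost grows with $T$ even when $Q_T=0$. The next subsection gives a distribution that needs no forced exploration.

### 4.2 Construction of the sampling distribution

For $x\in\mathrm{int}\,K$ and $\theta\in\mathbb R^n$, define

$$U_x(\theta)=\max_{a\in\mathcal A}\theta^\top(a-x),\qquad \Phi(x)=\log\int_{\mathbb R^n}e^{-U_x(\theta)}\,d\theta .$$

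Let $\mu_x$ be the log-concave distribution with density $e^{-U_x-\Phi(x)}$. Then $\nabla\Phi(x)$ is its mean, and $H_x=\nabla^2\Phi(x)$ is its covariance. Write

$$\|v\|_x^2=v^\top H_xv,\qquad \|v\|_{x,*}^2=v^\top H_x^{-1}v.$$

The function $U_x$ is the gauge of the polar body $(K-x)^\circ$, so $e^{\Phi(x)}=n!\,\mathrm{vol}((K-x)^\circ)$. Up to an additive constant, $\Phi$ is therefore the universal barrier of $K$, which is self-concordant [19].

Let $x^\circ$ be the minimizer of $\Phi$, and put

$$K'=(1-1/T)K+x^\circ/T,\qquad M=n\log T.$$

The following two routine lemmas are proved in Appendix A.

**Lemma 1.** *For $x\in K'$ and $u\in K$, we have $\Phi(x)-\Phi(x^\circ)\le M$ and*

$$\big(\mathbf E_{\theta\sim\mu_x}(\theta^\top(x-u))^2\big)^{1/2}\le(n+1)^2T.$$

**Lemma 2.** *Let $\mathcal X$ be $K'$ or $\mathrm{int}\,K$, and let $\eta_1\ge\dots\ge\eta_{S+1}>0$. Let $x_s$ minimize $\eta_s\sum_{r<s}\hat\ell_r^\top x+\Phi(x)$ over $\mathcal X$. If $\eta_s\|\hat\ell_s\|_{x_s,*}\le1/2$ for all $s\le S$, then for all $u\in K'$,*

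$$\sum_{s=1}^S\hat\ell_s^\top(x_s-u)\le\frac M{\eta_{S+1}}+\sum_{s=1}^S\eta_s\|\hat\ell_s\|_{x_s,*}^2 .$$

A *sample at $x$* is a pair $(a,g)$ generated as follows.

1. Draw $\theta\sim\mu_x$.
2. Let $a$ be the maximizer of $\theta^\top a$ over $\mathcal A$, which is almost surely unique.
3. Let $g=\mathbf E[\theta\mid a]$ if $\mathcal A$ is finite, and $g=\theta$ otherwise.

**Lemma 3.** *Let $(a,g)$ and $(a',g')$ be independent samples at $x$. Then $\mathbf E[a]=x$, and every affine function $f$ satisfies*

$$\mathbf E[(g-g')f(a)]=\nabla f,\qquad \mathbf E[(g-g')f(a')]=-\nabla f.$$

*Proof.* The function $U_x$ is Lipschitz, grows at least linearly, and has gradient $a-x$ almost everywhere. Integration by parts against $e^{-U_x}$ gives

$$\mathbf E[a-x]=0,\qquad \mathbf E[\theta(a-x)^\top]=I.$$

By the tower property, $\mathbf E[g(a-x)^\top]=I$ as well. Independence gives $\mathbf E[g'(a-x)^\top]=0$, and $\mathbf E[g-g']=0$. Substituting $f(a)=f(x)+(a-x)^\top\nabla f$ proves the first identity. The second follows by symmetry. ∎

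Without the conditional expectation in step 3, the mean of $\|g-g'\|_{x,*}^2$ would be $2n$. The next lemma shows that conditioning reduces it to nearly $\log|\mathcal A|$.

**Lemma 4.** *There is a universal constant $C_0\ge1$ such that, for all $x\in\mathrm{int}\,K$ and $p\ge1$,*

$$\big(\mathbf E\|g-g'\|_{x,*}^p\big)^{1/p}\le C_0\,p\sqrt h.$$

*Proof.* Let $X$ be an isotropic log-concave vector in $\mathbb R^n$, let $\Gamma$ be a standard Gaussian vector, and let $N$ be a seminorm. We use two known inequalities, with a universal constant $C$:

$$(\mathbf EN(X)^p)^{1/p}\le Cp\,\mathbf EN(X),\qquad \mathbf EN(X)\le C\log(2n)\,\mathbf EN(\Gamma).\tag{1}$$

The first is Borell's lemma [20, Theorem 2.4.6].

The second is trivial for $n=1$. For $n\ge2$, Eldan and Lehec [17] prove $\mathbf EN(X)\le C\tau_n\sqrt{\log n}\,\mathbf EN(\Gamma)$ for norms, and seminorms follow by taking a limit. Here $\tau_n$ is the supremum of $\|W\|_F$, where $W=\mathbf E[(e^\top X)XX^\top]$, over unit vectors $e$ and isotropic log-concave $X$. Klartag [18] proves that such $X$ have Poincaré constant $C_P=O(\log n)$. Since

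$$\|W\|_F^2=\mathbf E[(e^\top X)\,X^\top WX]\le\sqrt{\mathrm{Var}(X^\top WX)}\le2\sqrt{C_P}\,\|W\|_F,$$

we get $\tau_n=O(\sqrt{\log n})$, as required.

Now take $X=H_x^{-1/2}(\theta-\mathbf E\theta)$. By the triangle inequality, it suffices to bound the moments of $\|g-\mathbf E\theta\|_{x,*}$. If $\mathcal A$ is infinite, this variable is $\|X\|_2$, and the first inequality in (1) suffices.

Suppose that $\mathcal A$ is finite. For each action $b$ of positive probability, let $e_b$ be the unit vector in the direction of $\mathbf E[X\mid a=b]$, or zero if that vector vanishes. Put $N(v)=\max_b|e_b^\top v|$. Then

$$\|g-\mathbf E\theta\|_{x,*}=\mathbf E[e_a^\top X\mid a]\le\mathbf E[N(X)\mid a].$$

By Jensen's inequality and (1), the $L^p$ norm of this variable is at most $Cp\,\mathbf EN(X)$. We have $\mathbf EN(X)\le\mathbf E\|X\|_2\le\sqrt d$. We also have $\mathbf EN(\Gamma)\le\sqrt{2\log(2|\mathcal A|)}$. With (1), these give $\mathbf EN(X)=O(\sqrt h)$. ∎

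### 4.3 Algorithm

The rounds are divided into $S=\lfloor T/3\rfloor$ blocks of three. Any remaining rounds are played arbitrarily.

---

**Algorithm 1** (compare and replay)

Set $\Lambda=h\,\big(4eC_0\log((d+1)T)\big)^2$ and $G_0=0$. For $s=1,\dots,S$:

1. Set $\eta_s=(144\Lambda^2+G_{s-1}/M)^{-1/2}$. Let $x_s$ minimize $\eta_s\sum_{r<s}\hat\ell_r^\top x+\Phi(x)$ over $K'$.
2. Draw independent samples $(a,g)$ and $(a',g')$ at $x_s$. Set $v_s=g-g'$ if $\|g-g'\|_{x_s,*}^2\le\Lambda$, and $v_s=0$ otherwise. Set $w_s=\|v_s\|_{x_s,*}^2$.
3. Play $a$ and observe $y_1$. Then play $a'$ and observe $y_2$. Set $Z_s=y_1-y_2$ and $q_s=\frac12-3\eta_sw_sZ_s$.
4. With probability $q_s$, play $a$, observe $y_3$, and set $D_s=(y_3-y_1)/q_s$. Otherwise play $a'$, observe $y_3$, and set $D_s=-(y_3-y_2)/(1-q_s)$.
5. Set $\hat\ell_s=\frac12(3Z_s+D_s)\,v_s$ and $G_s=G_{s-1}+w_sD_s^2$.

---

We have $\Lambda\ge1$, $\eta_s\le1/(12\Lambda)$, $w_s\le\Lambda$ and $|Z_s|\le1$. Therefore

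$$q_s\in[\tfrac14,\tfrac34],\qquad|D_s|\le4,\qquad\eta_s\|\hat\ell_s\|_{x_s,*}\le\tfrac72\eta_s\sqrt\Lambda<\tfrac12.\tag{2}$$

So the algorithm is well defined, and Lemma 2 applies with $\eta_{S+1}$ given by the formula in step 1.

### 4.4 Proof of Theorem 1

We may assume $T\ge d$, since otherwise $R_T\le d$. Fix $a^*\in\mathcal A$, and let $u=(1-1/T)a^*+x^\circ/T\in K'$.

Within block $s$, write $f_1,f_2,f_3$ for the three losses and $F_s=f_1+f_2+f_3$. Let $L_s$ be the player's total loss in the block. The three functions are independent of the earlier blocks and of the two samples in step 2.

**Step 1: the gain from replaying.** Let $\mathbf E_{\rm c}$ denote expectation over the coin in step 4 alone. Then

$$\mathbf E_{\rm c}[D_s]=(f_3(a)-f_1(a))-(f_3(a')-f_2(a')).$$

Since $Z_s=f_1(a)-f_2(a')$, this gives

$$\mathbf E_{\rm c}[Z_s+D_s]=f_3(a)-f_3(a').\tag{3}$$

The loss in the third round satisfies

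$$\mathbf E_{\rm c}[y_3]=\tfrac12\big(f_3(a)+f_3(a')\big)-3\eta_sw_sZ_s\big(f_3(a)-f_3(a')\big).$$

Both $a$ and $a'$ have conditional mean $x_s$. Together with (3), this yields

$$\mathbf E[L_s]=\mathbf E\big[F_s(x_s)-3\eta_sw_sZ_s(Z_s+D_s)\big].\tag{4}$$

**Step 2: the bias of the estimator.** Consider the untruncated estimator

$$\tilde\ell_s=\big(Z_s+\tfrac12(Z_s+D_s)\big)(g-g').$$

Condition on the earlier blocks and on $f_1,f_2,f_3$. By Lemma 3, $Z_s(g-g')$ has mean $\nabla f_1+\nabla f_2$. By (3) and Lemma 3, $\frac12(Z_s+D_s)(g-g')$ has mean $\nabla f_3$. Hence $\tilde\ell_s$ has mean $\nabla F_s$.

We have $\hat\ell_s=\tilde\ell_s$ unless truncation occurs in step 2. By Lemma 4 and Markov's inequality with $p=4\log((d+1)T)$, truncation has probability at most $((d+1)T)^{-4}$. The Cauchy–Schwarz inequality, Jensen's inequality and Lemma 1 now give

$$\big|\mathbf E[(\tilde\ell_s-\hat\ell_s)^\top(x_s-u)]\big|\le\frac72\cdot\frac{2(n+1)^2T}{((d+1)T)^2}\le\frac7T.$$

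Consequently,

$$\mathbf E[F_s(x_s)-F_s(u)]\le\mathbf E[\hat\ell_s^\top(x_s-u)]+7/T.\tag{5}$$

**Step 3: cancellation.** Combining (4), (5) and Lemma 2, we obtain

$$\sum_s\mathbf E[L_s-F_s(u)]\le3+\mathbf E\Big[\frac M{\eta_{S+1}}+\sum_s\eta_sw_s\Big(\tfrac14(3Z_s+D_s)^2-3Z_s(Z_s+D_s)\Big)\Big].$$

For all real $Z$ and $D$,

$$\tfrac14(3Z+D)^2-3Z(Z+D)=D^2-\tfrac34(Z+D)^2\le D^2.$$

The sum inside the expectation is therefore at most $\sum_s\eta_sw_sD_s^2$.

**Step 4: the learning rate.** By (2), $w_sD_s^2\le16\Lambda\le144\Lambda^2M$. Hence $\eta_s\le\sqrt{M/G_s}$ whenever $G_s>0$. It follows that

$$\sum_s\eta_sw_sD_s^2\le2\sqrt{MG_S},\qquad\frac M{\eta_{S+1}}\le12\Lambda M+\sqrt{MG_S}.$$

Replacing $u$ by $a^*$ costs at most $1$, and the remaining rounds cost at most $2$. By Jensen's inequality,

$$R_T\le3\sqrt{M\,\mathbf E[G_S]}+12\Lambda M+6.\tag{6}$$

**Step 5: bounding $G_S$.** By (2),

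$$\mathbf E_{\rm c}[D_s^2]\le8(f_2(a)-f_1(a))^2+8(f_3(a)-f_2(a))^2+4(f_3(a')-f_2(a'))^2.$$

Let $\sigma_t^2$ be the $t$-th summand of $Q_T$. The losses of the block are independent of $(a,a',w_s)$, so

$$\mathbf E[w_sD_s^2]\le12\,(\sigma_{3s-2}^2+\sigma_{3s-1}^2)\,\mathbf E[w_s].$$

Lemma 4 gives $\mathbf E[w_s]\le4C_0^2h$. Thus $\mathbf E[G_S]\le48C_0^2hQ_T$. Substituting this into (6), with $M\le d\log T$ and $\Lambda=O(h\log^2T)$, proves the theorem. ∎

## 5 Lower Bounds

### 5.1 Oblivious environments: proof of Theorem 2

Theorems 1 and 2 of [1] imply the following for the three problems when $d\ge2k$. For every algorithm, some sequence in $\{0,1\}^d$ causes regret $\Omega(\min\{\sqrt{dk^3T},k^{3/4}T\})$. For $T\ge dk^{3/2}$, the minimum is the first term.

Multiply all losses by $c=\sqrt{Q/(k^2T)}\le1$. This preserves the player's information and multiplies the regret by $c$. Every scaled sequence has $Q_T\le c^2k^2T=Q$, so the minimax regret is $\Omega(\sqrt{dkQ})$.

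If $Q\ge dk^3$, then $dk^2\le\sqrt{dkQ}$, and Theorem 1 gives the matching upper bound. ∎

### 5.2 Adaptive environments: proof of Theorem 3

One arm will have rare, slow bumps in its loss, offset by a small discount. The discount is withdrawn just after the player tries the arm. This costs very little squared path length, but it removes the gain from replaying.

**Construction.** Let $m$ be the largest multiple of $4$ with $2m^8\le T$, and set

$$\varepsilon=\frac1m,\quad\rho=\frac1{m^2},\quad\tau=2m^3,\quad J=m^5,\quad N=\frac{m^4}{64},\quad\Delta_0=\frac{\varepsilon\rho}8 .$$

Choose an arm $i$ that belongs to some actions but not all. Give it loss $1/4+\Delta_t$, and give every other arm loss $1/4$. Call round $t$ a *probe* if $a_{ti}=1$. Other rounds reveal nothing.

Divide the first $J\tau$ rounds into $J$ epochs of length $\tau$. An epoch is *active* if fewer than $N$ earlier epochs contain a probe. Let $\phi(j)=\min\{j,\tau-j\}/\tau$, so that $\sum_{j=1}^\tau\phi(j)=\tau/4$.

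If $t$ is the $j$-th round of an active epoch $e$, set

$$\Delta_t=\Delta_0+(\beta_e-\rho\chi_t)\,\phi(j).$$

Here $\chi_t=1$ if no earlier round of this epoch was a probe, and $\chi_t=0$ otherwise. In all other rounds, set $\Delta_t=0$. The $\beta_e$ are i.i.d. Bernoulli variables, with mean $\rho(1+\varepsilon)$ in environment $\mathbf P_+$ and mean $\rho(1-\varepsilon)$ in environment $\mathbf P_-$. All losses lie in $[0,1]$.

**Path length.** We bound the expected sum of squared increments of each part of $\Delta_t$.

- The part $\beta_e\phi$ contributes at most $2\rho J/\tau=1$.
- The part $\rho\chi_t\phi$ contributes at most $J\rho^2/\tau+N\rho^2/4\le1/16$.
- The part $\Delta_0$ is switched off at most once and contributes at most $\Delta_0^2$.

By the triangle inequality, $\bar Q_T\le(1+1/4+\Delta_0)^2\le2$.

**Information.** Condition on the player's random seed. Whether an epoch is probed, and the time of its first probe, are determined before the epoch begins. They are therefore independent of its $\beta_e$.

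Let $\mathcal E$ be the event that at least $N$ epochs are probed. The player learns at most $N$ of the variables $\beta_e$. By the chain rule, the KL divergence between its views under $\mathbf P_-$ and $\mathbf P_+$ is at most

$$N\,\frac{(2\varepsilon\rho)^2}{\rho(1+\varepsilon)(1-\rho(1+\varepsilon))}\le8N\varepsilon^2\rho=\frac18.$$

Pinsker's inequality gives $|\mathbf P_+(\mathcal E)-\mathbf P_-(\mathcal E)|\le1/4$.

**Case 1: $\mathbf P_+(\mathcal E)\ge1/4$.** Under $\mathbf P_+$, the regret against an action that avoids $i$ is $\mathbf E\sum_ta_{ti}\Delta_t$. The first probe of an active epoch has conditional mean at least $\Delta_0$. Every other probe has $\Delta_t\ge0$. Hence

$$R_T\ge\Delta_0N/4=m/2048.$$

**Case 2: $\mathbf P_+(\mathcal E)<1/4$.** Then $\mathbf P_-(\mathcal E)\le1/2$. Under $\mathbf P_-$, the regret against an action that contains $i$ is $-\mathbf E\sum_t(1-a_{ti})\Delta_t$.

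An active epoch without a probe contributes $\varepsilon\rho\tau/4-\Delta_0\tau=1/4$ in conditional expectation. An active epoch with a probe contributes at least $-\Delta_0\tau-\rho\tau/4\ge-m$, because $(1-a_{ti})\Delta_t\le\Delta_0+\beta_e\phi(j)$.

There are at most $N$ epochs of the second kind. Outside $\mathcal E$, there are at least $J-N\ge J/2$ of the first kind. Hence

$$R_T\ge\frac J{16}-mN=\frac{3m^5}{64}\ge m.$$

In both cases, $R_T=\Omega(m)=\Omega(T^{1/8})$. ∎

## 6 Conclusion

Against oblivious environments, bandit combinatorial optimization admits regret $\tilde O(\sqrt{dkQ_T}+dk^2)$, and this is nearly optimal in the range of Theorem 2. Correlation can therefore cause the extra factor $\sqrt k$ of [1, 2] at long horizons only when it makes the losses of actions change quickly. Against adaptive environments, a squared path-length bound with logarithmic dependence on $T$ holds for convex sets and fails for every nontrivial combinatorial set.

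Three questions remain open. We do not know the best additive term, which matters when $Q_T<dk^3$. We do not know the best exponent in Theorem 3. Finally, Algorithm 1 uses exact samples and moments of log-concave distributions, and we have not analyzed the running time of an approximate implementation.

## A Proofs of Lemmas 1 and 2

We use the following consequences of self-concordance [21, Section 4.1]. Here $x,y\in\mathrm{int}\,K$ and $r=\|y-x\|_x$.

- **(S1)** $\Phi(y)-\Phi(x)-\nabla\Phi(x)^\top(y-x)\ge r-\log(1+r)$.
- **(S2)** $(\nabla\Phi(y)-\nabla\Phi(x))^\top(y-x)\ge r^2/(1+r)$.
- **(S3)** If $r\le1/2$, then $\|v\|_y\le2\|v\|_x$ for all $v$.
- **(S4)** If $\|v\|_x\le1$, then $x+v\in K$.

*Proof of Lemma 1.* For fixed $\theta$, the value $U_x(\theta)$ is affine in $x$ and nonnegative on $K$. Hence $U_x\ge U_{x^\circ}/T$ for $x\in K'$. Rescaling $\theta$ in the integral gives $\Phi(x)\le\Phi(x^\circ)+n\log T$.

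The mean of $\mu_{x^\circ}$ is $\nabla\Phi(x^\circ)=0$. This mean is a positive multiple of the centroid of $P=(K-x^\circ)^\circ$. A convex body with centroid $0$ satisfies $-P\subseteq nP$, so $U_{x^\circ}(-\theta)\le nU_{x^\circ}(\theta)$. Therefore

$$|\theta^\top(x-u)|\le U_{x^\circ}(\theta)+U_{x^\circ}(-\theta)\le(n+1)\,T\,U_x(\theta).$$

By homogeneity, $U_x(\theta)$ has the $\mathrm{Gamma}(n,1)$ distribution under $\mu_x$. Its second moment is $n(n+1)$, which proves the claim. ∎

*Proof of Lemma 2.* Put

$$\Psi_s(x)=\sum_{r<s}\hat\ell_r^\top x+\frac{\Phi(x)-\Phi(x^\circ)}{\eta_s}.$$

Let $r=\|x_{s+1}-x_s\|_{x_s}$ and $\alpha=\eta_s\|\hat\ell_s\|_{x_s,*}\le1/2$. Monotonicity of $\eta_s$, optimality of $x_s$ and (S1) give

$$\Psi_{s+1}(x_{s+1})\ge\Psi_s(x_s)+\hat\ell_s^\top x_s-\frac{\alpha r-r+\log(1+r)}{\eta_s}.$$

The numerator is at most $-\alpha-\log(1-\alpha)\le\alpha^2$. Sum over $s$, and use $\Psi_1(x_1)=0$ and

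$$\Psi_{S+1}(x_{S+1})\le\Psi_{S+1}(u)\le\sum_s\hat\ell_s^\top u+M/\eta_{S+1}.\qquad∎$$

## B Proof of Theorem 4

We keep the normalization of Section 4, now with $K=\mathcal A$. Write $\ell_t=\nabla f_t$ and $\delta_t=\max_K|f_{t+1}-f_t|$, so that $\mathbf E\sum_t\delta_t^2\le Q$.

**Algorithm.** Set

$$\lambda=\min\Big\{1,\sqrt{\frac{n^3\log T}{Q+1}}\Big\},\qquad\eta=\frac\lambda{1350n^2},\qquad y_0=y_1=0,\qquad e_0=0.$$

In round $t$, let $x_t$ minimize $\eta\sum_{r<t}\hat\ell_r^\top x+\Phi(x)$ over $\mathrm{int}\,K$. Let $e_t=\frac13H_{x_t}^{-1/2}\omega_t$, where $\omega_t$ is uniform on the unit sphere. Play

$$a_t=x_t+e_t-\lambda y_{t-1}e_{t-1}.$$

For $t\ge2$, set $y_t=f_t(a_t)-f_{t-1}(a_{t-1})$. For all $t$, set $\hat\ell_t=9n\,y_tH_{x_t}e_t$.

**Feasibility.** By induction, $|y_t|\le1$ and $\|\hat\ell_t\|_{x_t,*}=3n|y_t|\le3n$. Since $\nabla\Phi(x_{t+1})-\nabla\Phi(x_t)=-\eta\hat\ell_t$, (S2) gives $\|x_{t+1}-x_t\|_{x_t}\le6\eta n$. By (S3),

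$$\|x_{t+1}-x_t\|_{x_{t+1}}\le12\eta n\le\frac1{3\sqrt n},\qquad\|a_{t+1}-x_{t+1}\|_{x_{t+1}}\le\frac13+\frac23.\tag{7}$$

Thus $a_{t+1}\in K$ by (S4).

**Moments.** Let $\xi_t=\ell_t^\top e_t$, and let $\mathbf E_t$ condition on the past and on $f_t$. Then $\mathbf E_t[\xi_t^2]=\|\ell_t\|_{x_t,*}^2/(9n)$. For $t\ge2$, the difference $y_t-\xi_t$ is fixed under this conditioning, so

$$\mathbf E_t[\hat\ell_t]=\ell_t,\qquad\mathbf E_t[y_t\xi_t]=\mathbf E_t[\xi_t^2].$$

Since $x_r\pm e_r\in K$, we also have $|(\ell_{t+1}-\ell_t)^\top e_r|\le\delta_t$ for all $r$.

Put $X^2=\sum_t\mathbf E[\xi_t^2]$ and $Y^2=\sum_t\mathbf E[y_t^2]$. For $t\ge3$, expanding $y_t=\ell_t^\top(a_t-a_{t-1})+(f_t-f_{t-1})(a_{t-1})$ gives

$$|y_t|\le|\ell_t^\top(x_t-x_{t-1})|+|\xi_t|+2|\xi_{t-1}|+|\xi_{t-2}|+4\delta_{t-1}+\delta_{t-2}.$$

By (7), the square of the first term is at most $\mathbf E_t[\xi_t^2]$. Minkowski's inequality and $|y_2|\le1$ then yield

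$$Y\le5X+5\sqrt Q+1.\tag{8}$$

**Regret.** The shifts $-\lambda y_{t-1}e_{t-1}$ change the expected total loss by

$$-\lambda\sum_{t=2}^{T-1}\mathbf E[y_t\,\ell_{t+1}^\top e_t]\le-\lambda(X^2-2)+\lambda Y\sqrt Q.$$

The first round and the move of the comparator into $K'$ cost at most $1$ each. Lemma 2 and $9\eta n^2=\lambda/150$ give

$$R_T\le2+\frac M\eta+\lambda\Big(\frac{Y^2}{150}-X^2+2+Y\sqrt Q\Big).$$

By (8), $Y^2/150\le X^2/2+Q/2+1/50$ and $Y\sqrt Q\le X^2/2+18Q+1/2$. The terms in $X^2$ cancel, leaving

$$R_T\le2+\frac{1350\,n^3\log T}\lambda+\lambda(19Q+3)=O\big(n^{3/2}\sqrt{Q\log T}+n^3\log T\big).$$

Rescaling by $B$ completes the proof. ∎
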